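\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Robust Learning of Discrete Distributions from Batches\\ by Weighting Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When samples arrive in batches, a discrete distribution can be learned accurately even if an adversary supplies $40\%$ of the batches. Jain and Orlitsky showed that this can be done in polynomial time, with nearly optimal error and an optimal number of batches.

Existing proofs analyze either an iterative filter or a sum-of-squares relaxation. We give a short proof that needs neither. One semidefinite program assigns weights to pairs of batches, and the estimate is the resulting weighted average.
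\end{abstract}

\section{Introduction}

\subsection{Motivation}
An adversary who controls a $\beta$ fraction of the samples from a distribution can force an $L_1$ estimation error of order $\beta$. Often, however, the samples come from separate sources, such as sensors or users, and each source is either reliable or not. Qiao and Valiant~\cite{QV18} showed that if every source supplies a batch of $n$ samples, the best possible error falls to order $\beta/\sqrt n$. Their estimator takes exponential time. Jain and Orlitsky~\cite{JO20} came within a factor $O(\sqrt{\ln(1/\beta)})$ of this error in polynomial time.

The statistical idea behind their result is simple. To move the mean, the adversarial batches must raise the variance above the value that the multinomial law predicts. One should therefore reweight the batches so that their variance is not too large. Much of the work in the known proofs goes into finding the weights, because the variance is not a convex function of them.

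We avoid that work with two observations. 1) Variance is an average over \emph{pairs}, so it is linear in weights placed on pairs of batches, and simple linear constraints make such weights robust. 2) The predicted variance is needed only roughly, so it can be computed once, from the plain average of the corrupted data.

\subsection{Problem Formulation}
Let $p$ be an unknown distribution on $[k]=\{1,\dots,k\}$. We observe $m$ batches, each a list of $n$ symbols from $[k]$. At least $(1-\beta)m$ batches are \emph{good}: all of their samples are drawn independently from $p$. The others are \emph{adversarial}, and may depend in any way on $p$ and on the good batches. We are given $\beta$, but not the identity of the good batches, and seek a distribution $p^*$ for which $\|p^*-p\|_1$ is small.

\subsection{Result Summary}
We prove the main theorem of~\cite{JO20}, with a different estimator and with the constant $40$ in place of $100$.

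\begin{theorem}\label{th:main}
There is an absolute constant $c_0\ge1$ such that for all $0<\beta\le0.4$, $n$, $k$, and $m\ge \frac{c_0k}{\beta^2\ln(1/\beta)}$, Algorithm~\ref{alg} runs in time polynomial in $m,n,k$, and with probability $\ge1-e^{-k}$ returns a distribution $p^*$ satisfying
\[
\|p^*-p\|_1\le 40\,\beta\sqrt{\frac{\ln(1/\beta)}{n}}.
\]
\end{theorem}

As in~\cite{JO20}, fewer batches are handled by overstating $\beta$. If $m\ge7c_0k$, there is a least $\beta_*\in[\beta,0.4]$ with $m\beta_*^2\ln(1/\beta_*)\ge c_0k$. Either $\beta_*=\beta$ or this inequality is an equality, so we obtain the following.

\begin{corollary}
For $0<\beta\le0.4$ and $m\ge7c_0k$, Algorithm~\ref{alg} run with $\beta_*$ has $L_1$ error
$O\big(\max\big\{\beta\sqrt{\ln(1/\beta)/n},\sqrt{k/(mn)}\big\}\big)$ with probability $\ge1-e^{-k}$.
\end{corollary}

\subsection{Comparison to Recent Results and Techniques}
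The estimator of~\cite{JO20} repeatedly finds a subset of $[k]$ with excess variance, by rounding a semidefinite program~\cite{AN06}, and deletes batches at random according to a median-based score. Its analysis relates the score to the error and to the variance, and bounds the number of good batches lost. Chen, Li, and Moitra~\cite{CLM20b} removed the rounding and replaced deletion by downweighting. Their proof still has to show that each round of the filter makes progress. We keep the central idea of~\cite{JO20}, the comparison of observed and predicted variance, but have no scores, rounds, or deletions.

The closest work is by Kamath, Majid, Moitra, Mouzakis, and Ullman~\cite{KMMMU26}. They bound the excess covariance by a diagonal matrix of small trace, which exists by duality and a form of Grothendieck's inequality. We use their certificate in Lemma~\ref{lem:sdp}. They place it in a system of polynomial constraints on selector variables and repaired batches, and analyze the degree-6 sum-of-squares relaxation of that system. Their theorem is stated for sufficiently small $\beta$. It also lets the adversary choose which batches to replace, and it leads to private estimators; we consider neither feature.

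In our program the certificate is already linear in the unknowns, so no polynomial system, pseudo-expectation, or sum-of-squares proof is needed. Their role, and that of the filter analysis, is taken by Lemma~\ref{lem:pairs}. Its proof consists of three inequalities between real numbers and covers all $\beta\le0.4$. The gain is in the proof and not in speed, since the program has order $m^2$ variables.

\subsection{Other Related Work}
A quasi-polynomial estimator for this problem appeared in~\cite{CLM20a}. The filtering approach has been extended to structured distributions~\cite{CLM20b,JO21} and to local privacy~\cite{CS22}.

Several of our ingredients come from robust mean estimation. Bounding the outliers' share of the variance by subtracting the inliers' share goes back to~\cite{DKK16}. Our conditions on the good batches are of the usual stability, or resilience, type~\cite{DKK16,SCV18}. The nonconvex problem over weights on single points is studied in~\cite{ZJS22,ORT26}, in the latter with a fixed surrogate for the covariance. Its stationary points can be poor once $\beta\ge1/3$~\cite{ZJS22}.

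Our constraints on pairs are an instance of the linearization technique of Sherali and Adams~\cite{SA90}. Rujeerapaiboon et al.~\cite{RSKW19} apply such constraints to pairwise distances to recover well-separated clusters among outliers. Kothari, Manohar, and Zhang~\cite[Lemma~2.9]{KMZ22} use pair weights obeying similar inequalities within their analysis of a sum-of-squares estimator for Gaussians. Here the pair weights are themselves the variables of the program.

\subsection{Preliminaries}
Let $x_b\in\mathbb R^k$ be the empirical distribution of batch $b$, and let $y_b\triangleq\sqrt n\,(x_b-p)$. Put
\[
L\triangleq\ln(1/\beta),\qquad g\triangleq m-\lfloor\beta m\rfloor,\qquad \epsilon\triangleq5\beta/3 .
\]
For the analysis, fix a set $G$ of exactly $g$ good batches, without looking at their samples, and let $A$ consist of all other batches. Since $\beta\le0.4$,
\[
|A|/g\le\beta/(1-\beta)\le\epsilon\le2/3 .
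\]
Write $\bar x$ for the average of all the $x_b$, and $\bar x_G$, $\bar y_G$ for averages over $G$. For a distribution $q$, let $\Sigma(q)\triangleq\diag(q)-qq^\top$. A good batch has $\E y_b=0$ and $\E y_by_b^\top=\Sigma(p)$.

The letters $s,t$ always denote vectors in $\{-1,1\}^k$. Thus $\|v\|_1=\max_s\ip sv$. For a $k\times k$ matrix we use the norm $\|M\|\triangleq\max_{s,t}s^\top Mt$.

Apart from duality and solvability of semidefinite programs, we use three textbook inequalities~\cite[Chapters 2 and 3]{Ver18}.
\begin{itemize}
\item \emph{Hoeffding.} If $\xi_1,\dots,\xi_n\in[-1,1]$ are independent, then for $r\ge0$,
\[
\Pr\Big[\Big|\tfrac1{\sqrt n}\textstyle\sum_i(\xi_i-\E\xi_i)\Big|>r\Big]\le2e^{-r^2/2}.
\]
\item \emph{Bernstein.} There is an absolute $c>0$ such that if $W_1,\dots,W_g$ are independent and $\Pr[|W_b|>r]\le4e^{-r/2}$ for all $r\ge0$, then for $0<u\le1$,
\[
\Pr\Big[\Big|\tfrac1g\textstyle\sum_b(W_b-\E W_b)\Big|>u\Big]\le2e^{-cgu^2}.
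\]
\item \emph{Grothendieck.} For any real $k\times k$ matrix $M$ and Euclidean unit vectors $v_1,\dots,v_k$, we have $\sum_{i,j}M_{ij}\ip{v_i}{v_j}\le2\|M\|$.
\end{itemize}

\subsection{Organization of the Paper}
Section~\ref{sec:alg} gives the estimator and analyzes it under three conditions on the data. Appendix~\ref{app:cond} verifies the conditions, which completes the proof of Theorem~\ref{th:main}. Appendix~\ref{app:eta} proves an extension.

\section{Algorithm and its Analysis}\label{sec:alg}

A \emph{pair weighting} is a symmetric $m\times m$ matrix $\pi$ whose entries sum to $1$ and satisfy
\begin{equation}\label{eq:cap}
0\le\pi_{ab}\le\frac{w_a}{g}\quad\text{for all }a,b,\qquad\text{where } w_a\triangleq\sum_b\pi_{ab}.
\end{equation}
In words, each batch must spread its weight over at least $g$ partners. The mean and the scaled covariance of $\pi$ are
\[
p_\pi\triangleq\sum_aw_ax_a,\qquad
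C(\pi)\triangleq\frac n2\sum_{a,b}\pi_{ab}(x_a-x_b)(x_a-x_b)^\top .
\]
Both are linear in $\pi$, as are the constraints. The weighting we would like to find is $\pi^G$, which equals $1/g^2$ on $G\times G$ and $0$ elsewhere. Its mean is $\bar x_G$, and
\begin{equation}\label{eq:CG}
C(\pi^G)=\frac1g\sum_{b\in G}y_by_b^\top-\bar y_G\bar y_G^\top .
\end{equation}

To see the purpose of~\eqref{eq:cap}, suppose that the adversarial batches are identical and far from $p$. Pairing them with one another would move the mean and add nothing to the covariance. But there are at most $2g/3$ of them, so~\eqref{eq:cap} makes each spend at least a third of its weight on good partners, and those pairs do add to the covariance.

We now state what the analysis requires of the data. Call weights $(\nu_b)_{b\in G}$ \emph{light} if $0\le\nu_b\le1/g$ and $\sum_b\nu_b\le2\epsilon$.

\medskip\noindent\textbf{Conditions} (with a parameter $\kappa\ge1/m$)\textbf{:}
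\begin{enumerate}
\item\label{c1} The good batches have an accurate mean: $\|\bar x_G-p\|_1\le\beta\sqrt{L/n}$.
\item\label{c2} The plain average predicts their covariance: $\|C(\pi^G)-\Sigma(\bar x)\|\le\kappa$.
\item\label{c3} No small part of them carries much variance: $\sum_{b\in G}\nu_b\ip s{y_b}^2\le\kappa$ for all $s$ and all light $\nu$.
\end{enumerate}

\begin{lemma}\label{lem:cond}
Under the assumptions of Theorem~\ref{th:main}, with probability $\ge1-e^{-k}$, Conditions~\ref{c1}--\ref{c3} hold with $\kappa=13\beta L$, whatever the adversarial batches are.
\end{lemma}

The proof is one application of Bernstein's inequality and a union bound, and appears in Appendix~\ref{app:cond}.

The next lemma is the main step. It shows that a pair weighting whose variance is not much larger than that of $\pi^G$ has nearly the same mean.

\begin{lemma}\label{lem:pairs}
Assume Condition~\ref{c3}. If a pair weighting $\pi$ satisfies
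\begin{equation}\label{eq:var}
s^\top C(\pi)s\le s^\top C(\pi^G)s+4\kappa\qquad\text{for all }s,
\end{equation}
then $\|p_\pi-\bar x_G\|_1\le8\sqrt{\epsilon\kappa/n}$.
\end{lemma}

\begin{proof}
Summing~\eqref{eq:cap} over $a$ and using symmetry gives $w_b\le1/g$. Together with~\eqref{eq:cap} and $|A|/g\le\epsilon\le2/3$, this yields
\[
\pi_{ab}\le\frac1{g^2},\qquad w(A)\triangleq\sum_{a\in A}w_a\le\epsilon,\qquad \sum_{b\in G}\pi_{ab}\ge\frac{w_a}3 .
\]
Fix $s$ and let $z_b=\ip s{y_b}$, so that $s^\top C(\pi)s=\frac12\sum_{a,b}\pi_{ab}(z_a-z_b)^2$.

First we bound the contribution of the pairs in $A\times G$. For $a,b\in G$, let $\rho_{ab}=1/g^2-\pi_{ab}$, which lies in $[0,1/g^2]$. The total of $\rho$ is the mass of $\pi$ outside $G\times G$, at most $2w(A)$. Hence the column sums of $\rho$ are light. In~\eqref{eq:var}, move the pairs in $G\times G$ to the right and drop those in $A\times A$:
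\[
\sum_{a\in A,\,b\in G}\pi_{ab}(z_a-z_b)^2
\le4\kappa+\frac12\sum_{a,b\in G}\rho_{ab}(z_a-z_b)^2
\le4\kappa+2\sum_{a,b\in G}\rho_{ab}z_b^2\le6\kappa .
\]

Next we bound the second moment on $A$. The weights $\big(\sum_{a\in A}\pi_{ab}\big)_{b\in G}$ are light, since they are at most $w_b$ and sum to at most $w(A)$. Therefore
\[
\frac13\sum_{a\in A}w_az_a^2
\le\sum_{a\in A,\,b\in G}\pi_{ab}z_a^2
\le2\sum_{a\in A,\,b\in G}\pi_{ab}\big((z_a-z_b)^2+z_b^2\big)\le14\kappa .
\]

Finally, the weights $(1/g-w_b)_{b\in G}$ sum to $w(A)\le\epsilon$ and are light as well. By Cauchy--Schwarz,
\[
\sqrt n\,\ip s{p_\pi-\bar x_G}
=\sum_{a\in A}w_az_a-\sum_{b\in G}\Big(\frac1g-w_b\Big)z_b
\le\sqrt{42\epsilon\kappa}+\sqrt{\epsilon\kappa}\le8\sqrt{\epsilon\kappa}.
\]
Maximizing over $s$ proves the lemma.
\end{proof}

It remains to find a pair weighting that satisfies the $2^k$ inequalities~\eqref{eq:var}. A diagonal matrix $D$ has $s^\top Ds=\tr D$ for every $s$. So, as in~\cite{KMMMU26}, one diagonal upper bound controls all of them at once. This gives the estimator.

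\begin{algorithm}[H]
\caption{Pair-Weighted Estimator}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Empirical distributions $x_1,\dots,x_m$, batch size $n$, and $\beta$.
\STATE Over pair weightings $\pi$ and real diagonal $k\times k$ matrices $D$, find a feasible point within $1/m$ of the optimum of
\[
\text{minimize }\ \tr D\qquad\text{subject to }\ C(\pi)-\Sigma(\bar x)\preceq D .
\]
\STATE \textbf{return} $p^*=p_\pi$.
\end{algorithmic}
\end{algorithm}

The output is a convex combination of the $x_b$, and hence a distribution. Subsection~\ref{sec:sdp} proves the following guarantee.

\begin{lemma}\label{lem:sdp}
Let $\beta m\ge1$. Algorithm~\ref{alg} runs in time polynomial in $m,n,k$. Under Condition~\ref{c2}, the weighting it finds satisfies~\eqref{eq:var}.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We have $\beta m\ge1/(\beta L)\ge1$, so Lemma~\ref{lem:sdp} applies. On the event of Lemma~\ref{lem:cond}, Lemmas~\ref{lem:sdp} and~\ref{lem:pairs} and Condition~\ref{c1} give, with $\epsilon\kappa=\frac{65}3\beta^2L$,
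\[
\|p^*-p\|_1\le\|p^*-\bar x_G\|_1+\|\bar x_G-p\|_1
\le\big(8\sqrt{65/3}+1\big)\beta\sqrt{L/n}\le40\,\beta\sqrt{L/n}.\qedhere
\]
\end{proof}

\subsection{Extension to Nonidentical Good Batches}\label{sec:eta}
The model of~\cite{QV18,JO20} also allows each good batch $b$ to be drawn from its own distribution $p_b$, with $\|p_b-p\|_1\le\eta$. Algorithm~\ref{alg} needs no change for this case and need not know $\eta$. With the same order of batches and the same confidence as in Theorem~\ref{th:main}, its error is $O(\eta+\beta\sqrt{L/n})$. Only Lemma~\ref{lem:cond} has to be adjusted, which we do in Appendix~\ref{app:eta}.

\subsection{The Semidefinite Program}\label{sec:sdp}

\begin{proof}[Proof of Lemma~\ref{lem:sdp}]
Let $M=C(\pi^G)-\Sigma(\bar x)$. Under Condition~\ref{c2},
\[
\min\{\tr D: D\text{ diagonal},\ D\succeq M\}
=\max\{\tr(MX):X\succeq0,\ X_{ii}=1\ \forall i\}\le2\|M\|\le2\kappa .
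\]
The equality is semidefinite duality, as both programs are strictly feasible. The first inequality is Grothendieck's, as $X$ is a Gram matrix of unit vectors. Since $\pi^G$ is a pair weighting, the point $(\pi,D)$ found by the algorithm has $\tr D\le2\kappa+1/m\le3\kappa$. Using Condition~\ref{c2} again, for every $s$,
\[
s^\top C(\pi)s\le s^\top\Sigma(\bar x)s+\tr D\le s^\top C(\pi^G)s+4\kappa .
\]

For the running time we use the standard guarantee for rational semidefinite programs~\cite{GLS88,dKV16}. Suppose that, within the space defined by the equality constraints, the feasible set lies between balls of known radii $r$ and $R$ about a known rational point. Then a feasible point within $\delta$ of the optimum can be found in time polynomial in the input size, $\log(R/r)$, and $\log(1/\delta)$.

Here $-I\preceq C(\pi)-\Sigma(\bar x)\preceq nI$ for every pair weighting. So adding the constraint $\tr D\le k(n+2)$ preserves the optimum and makes the feasible set polynomially bounded. Since $g<m$, the point $\pi_{ab}=1/m^2$, $D=(n+1)I$ satisfies every inequality with slack at least $1/m^3$. The coefficients are polynomially bounded, so we may take $R$ and $1/r$ polynomial in $m,n,k$.
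\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:cond}}\label{app:cond}

Let $u=\beta\sqrt L\le1$. Since $L\ge\ln2.5>1/1.1$, both $\beta$ and $u$ are at most $1.1\beta L$. Also $1/m\le\beta^2L\le\kappa$, as the conditions require.

For $b\in G$, Hoeffding's inequality gives $\Pr[\ip s{y_b}^2>r]\le2e^{-r/2}$. Hence each of the variables
\begin{equation}\label{eq:three}
\ip s{y_b},\qquad \ip s{y_b}\ip t{y_b},\qquad \big(\ip s{y_b}^2-2L\big)_+
\end{equation}
exceeds $r$ in absolute value with probability at most $4e^{-r/2}$. (For the first, the bound is trivial when $r\le1$, and $r^2\ge r$ otherwise.) Their means are, respectively, $0$, $s^\top\Sigma(p)t$, and at most $\int_{2L}^\infty2e^{-r/2}\,dr=4\beta$.

Apply Bernstein's inequality to each variable in~\eqref{eq:three}, for all $s$ and $t$. As $gu^2\ge0.6\,c_0k$, all their averages over $G$ lie within $u$ of their means, except with probability $6\cdot4^ke^{-0.6\,cc_0k}$. This is at most $e^{-k}$ when $c_0$ is large enough. We derive the three conditions on this event.

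\paragraph{Condition~\ref{c1}.} The first variable gives $\|\bar y_G\|_1\le u$, that is, $\|\bar x_G-p\|_1\le u/\sqrt n$.

\paragraph{Condition~\ref{c2}.} The second variable and~\eqref{eq:CG} give $\|C(\pi^G)-\Sigma(p)\|\le u+u^2\le2u$. Since $s^\top\Sigma(q)t=\sum_iq_is_it_i-\ip sq\ip tq$, any two distributions satisfy
\begin{equation}\label{eq:lip}
\|\Sigma(q)-\Sigma(q')\|\le3\|q-q'\|_1 .
\end{equation}
The batches in $A$ have total weight at most $\beta$ in $\bar x$, so $\|\bar x-\bar x_G\|_1\le2\beta$ and $\|\bar x-p\|_1\le2\beta+u$. Therefore
\[
\|C(\pi^G)-\Sigma(\bar x)\|\le2u+3(2\beta+u)\le13\beta L .
\]

\paragraph{Condition~\ref{c3}.} For light $\nu$, the third variable gives
\[
\sum_{b\in G}\nu_b\ip s{y_b}^2
\le2L\sum_{b\in G}\nu_b+\frac1g\sum_{b\in G}\big(\ip s{y_b}^2-2L\big)_+
\le4\epsilon L+4\beta+u\le13\beta L .
\]
This proves the lemma.\qed

\section{Proof of the Extension in Subsection~\ref{sec:eta}}\label{app:eta}

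Let $\eta>0$ and $H=\eta\sqrt n$. For $b\in G$, write $y_b=y_b'+h_b$, where $y_b'=\sqrt n(x_b-p_b)$ and $h_b=\sqrt n(p_b-p)$. The vector $h_b$ is not random, and $\|h_b\|_1\le H$. Repeat the union bound of Appendix~\ref{app:cond} with $y_b'$ in place of $y_b$, adding to~\eqref{eq:three} the mean-zero variable $\ip s{y_b'}\ip t{h_b}/H$, which obeys the same tail bound.

On the resulting event, $\|\bar y_G\|_1\le u+H$. Expanding~\eqref{eq:CG}, and using~\eqref{eq:lip} to compare both $\Sigma(p_b)$ and $\Sigma(\bar x)$ with $\Sigma(p)$, we get
\[
\|C(\pi^G)-\Sigma(\bar x)\|\le(u+3\eta)+2uH+H^2+(u+H)^2+3(2\beta+u+\eta).
\]
Since $\ip s{y_b}^2\le2\ip s{y_b'}^2+2H^2$, the sum in Condition~\ref{c3} is at most $26\beta L+4\epsilon H^2$. Thus Conditions~\ref{c2} and~\ref{c3} hold with $\kappa$ a constant multiple of $\beta L+\eta+n\eta^2$. Lemmas~\ref{lem:sdp} and~\ref{lem:pairs} then give
\[
\|p^*-p\|_1\le8\sqrt{\epsilon\kappa/n}+\frac{u+H}{\sqrt n}=O\big(\eta+\beta\sqrt{L/n}\big),
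\]
where we used $\sqrt{\beta\eta/n}\le\eta+\beta/n$.\qed

\end{document}
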